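\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Pan-Private Stream Density Estimation\\ with Optimal Error and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pan-private streaming algorithm remains differentially private when an intruder reads its memory once. We study the estimation of the density $d$ of a stream, which is the fraction of $N$ users who occur in it, under user-level $\eps$-pan-privacy.

We first improve the Optimal Bernoulli Density Estimator of Digalakis. Our estimator keeps the same $m$ bits but initializes them dependently. Its privacy noise contributes $(d(2-d)+o(1))/(4m\sinh^2(\eps/2))$ to the mean squared error. At equal total privacy budget, this is asymptotically smaller by a factor of at least $4/(d(2-d))$.

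We then prove lower bounds for arbitrary pan-private algorithms. For $m=N$, our error is locally asymptotically minimax, with the exact constant, at every density and every $\eps$. For $\eps\le1/2$, error $\alpha$ with probability $1-\beta$ requires $\Omega(\eps^{-2}\alpha^{-2}\log(1/\beta))$ bits of memory. Finally, the best worst-case mean squared error with $m$ bits is $(1+o(1))/(\eps^2\min\{m,N\})$ as $\eps\to0$ and $\eps^2\min\{m,N\}\to\infty$.
\end{abstract}

\section{Introduction}

A service that counts its distinct visitors has to recognize those who return. Whatever it stores for this purpose may later be stolen or subpoenaed. Pan-privacy, introduced by Dwork et al.\ \cite{DNPRY}, therefore asks that the stored information be differentially private, together with the published answer.

The standard pan-private density estimator keeps one noisy bit for each of $m$ sampled users. Digalakis \cite{Dig} tuned the distributions of these bits and obtained the Optimal Bernoulli Density Estimator. That tuning is carried out within one family of algorithms. It leaves open whether a different algorithm can be more accurate, or equally accurate with fewer bits. We address both questions, using the notation of Table \ref{tab}. Logarithms are natural unless a base is shown.

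\begin{table}[h]
\centering
\caption{Table of notations}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c||l|}
\hline
$\mathcal U=[N]=\{1,\dots,N\}$ & Universe of users\\ \hline
$\cS=(s_1,\dots,s_T)$ & Input stream\\ \hline
$d(\cS)$, $\tilde d$ & Fraction of $\mathcal U$ that occurs in $\cS$, and its estimate\\ \hline
$m$ & Number of writable bits\\ \hline
$\eps$ & Total privacy budget, for state and output together\\ \hline
$V_\eps$ & $1/(4\sinh^2(\eps/2))$, which is $(1+o(1))\eps^{-2}$ as $\eps\to0$\\ \hline
\end{tabular}
\end{table}

\subsection{Organization \& Contributions}

\textbf{Section \ref{sec:model}} fixes the model and reviews earlier work.

In \textbf{Section \ref{sec:alg}}, we present the \emph{Balanced Bernoulli Density Estimator}.
\begin{itemize}
\item[-] It lowers the privacy term of the mean squared error from $V_{\eps/2}/m\ge4V_\eps/m$ to $(d(2-d)+o(1))V_\eps/m$, without knowing $d$ (Theorem \ref{thm:mse}). The factor $4$ comes from a routine reallocation of the budget. The factor $d(2-d)$ comes from the new initialization.
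\item[-] It lowers the sample size for error $\alpha$ with probability $1-\beta$ from $O(\frac1{\eps^2\alpha^2}\log\frac1\beta)$ to $O(\frac{d+\alpha}{\eps^2\alpha^2}\log\frac1\beta)$ (Theorem \ref{thm:tail}).
\end{itemize}

In \textbf{Section \ref{sec:err}}, we show that no pan-private algorithm, whatever its memory, improves on $d(2-d)V_\eps/N$ in the neighborhood of any density $d$ (Theorem \ref{thm:local}).

In \textbf{Section \ref{sec:mem}}, we bound the memory of arbitrary pan-private algorithms.
\begin{itemize}
\item[-] In the worst case, $\Omega(\frac1{\eps^2\alpha^2}\log\frac1\beta)$ bits are necessary, even if no user occurs more than three times (Theorem \ref{thm:order}).
\item[-] For small $\eps$, we determine the trade-off between memory and mean squared error, including its constant (Theorems \ref{thm:sharp} and \ref{thm:final}).
\end{itemize}

\textbf{Section \ref{sec:concl}} lists the questions that remain open.

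\section{Differential Privacy in the Streaming Model}\label{sec:model}

\subsection{Basic Definitions}

Each entry $s_t$ of a stream is either a user or a blank $\bot$, meaning that nobody arrived.

\begin{defn}[Streaming algorithm]
The state of an algorithm at time $t$ is $Q_t=(R,W_t)$. The seed $R$ is read-only, and $Q_0$ is drawn before the stream begins. The memory $W_t$ is a randomized function of $(Q_{t-1},s_t)$, and the output $\tilde d$ is a randomized function of $Q_T$. These functions use fresh coins and may depend on $N$, $T$ and $t$. The algorithm uses $m$ bits if $W_t\in\{0,1\}^m$ for all $t$.
\end{defn}

The seed holds objects such as a sample of users or a hash function. The intruder sees it, and we do not count it toward $m$ in either the upper or the lower bounds.

\begin{defn}[Pan-privacy]
Two streams of equal length are adjacent if there is a user $u$ such that, wherever they differ, one has $u$ and the other has $\bot$. An algorithm is $\eps$-pan-private if, for all adjacent $\cS,\cS'$, all times $t$ and all measurable sets $O$,
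\[
\Prob_{\cS}[(Q_t,\tilde d)\in O]\le e^\eps\,\Prob_{\cS'}[(Q_t,\tilde d)\in O].
\]
\end{defn}

In \cite{DNPRY,Dig}, adjacent streams differ by inserting or deleting occurrences of a user. This is the special case in which the algorithm skips blanks and ignores the clock, as our estimator does. Our lower bounds hold for the wider class.

\subsection{Pan-Private Density Estimation}

Dwork et al.\ \cite{DNPRY} gave each sampled user an independent random bit, which is redrawn from a biased distribution at each of that user's arrivals. They showed that $m=O(\eps^{-2}\alpha^{-2}\log(1/\beta))$ suffices. Digalakis \cite{Dig} chose the two Bernoulli parameters $\frac12(1\mp\tanh(\eps_0/2))$, which exhaust a state budget of $\eps_0$. With another $\eps_0$ for the output, the stated mean squared error is at most
\[
\frac{1}{4m\tanh^2(\eps_0/2)}+\frac2{m^2\eps_0^2}
=\frac{V_{\eps_0}+1/4}{m}+\frac2{m^2\eps_0^2}.
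\]
One detail needs adjusting. The output noise in \cite{Dig} is calibrated to sensitivity $1/m$, whereas one bit moves the rescaled estimate by $1/(m\tanh(\eps_0/2))$. Adding the noise before rescaling, as we do, changes only the $m^{-2}$ term. Digalakis et al.\ \cite{DKG} later combined these Bernoulli distributions with adaptive sampling.

Private sketches with public hash functions give relative error guarantees; see Pagh and Stausholm \cite{PS} and Hehir et al.\ \cite{HTC}. Guarantees that rest on a secret hash function, such as those of Dickens et al.\ \cite{DTT}, do not survive an intrusion.

For the error in the distinct count $Nd(\cS)$, Mir et al.\ \cite{MMNW} proved an $\Omega(\sqrt N)$ lower bound at constant $\eps$. Closely related two-party bounds are due to McGregor et al.\ \cite{MMPRTV}. Balcer et al.\ \cite{BCJM} obtained $\Omega(\sqrt{N/\eps})$, even for event-level approximate privacy, against the upper bound $O(\sqrt N/\eps)$. Feldman et al.\ \cite{FMRT} prove stronger bounds in a local model with repeated intrusions.

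For memory, Epasto et al.\ \cite{ELM} recently proved lower bounds for a promise version of private distinct counting under insertions and deletions, where only the outputs have to be private. We know of no earlier bound showing that pan-private density estimation needs the factor $\eps^{-2}$ in its memory. The preprint \cite{MMNW} states a space bound that does not involve $\eps$, which would conflict with Theorem \ref{thm:order}. Its error analysis, however, treats the largest of $N$ $p$-stable variables as a constant, while the $p$-th power of that maximum is of order $N$.

\section{Balanced Bernoulli Density Estimator}\label{sec:alg}

\subsection{On the Cost of Independent Initialization}

With independent initial bits, the number of ones fluctuates by $\Theta(\sqrt m)$ before any user has arrived. Privacy does not require this, because a count is already hidden by fluctuations whose size does not grow with $m$. We therefore keep the initial number of ones nearly fixed and place them at random. Fixing a total is a classical way to reduce variance. The point here is that doing so approximately costs almost no privacy, at any time in the stream.

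Algorithm \ref{alg} has parameters $2\le m\le N$ and $0<\gamma\le\min\{1,\eps/4\}$. Its update rule is that of \cite{DNPRY}, with the Bernoulli parameters of \cite{Dig}. We write $|\mathbf b|$ for the number of ones in $\mathbf b$.

\begin{algorithm}[h]
\caption{Balanced Bernoulli Density Estimator}\label{alg}
\DontPrintSemicolon
\KwIn{Stream $\cS$, budget $\eps$, parameters $m,\gamma$}
\KwOut{Estimate $\tilde d$}
Set $\eps_0=\eps-2\gamma$, $\tau=\tanh(\frac{\eps_0}2)$, $p_0=\frac{1-\tau}2$, $p_1=\frac{1+\tau}2$, $k_0=\lfloor(m+1)p_0\rfloor$\;
Draw a uniformly random list $M$ of $m$ distinct users\;
Draw $K\in\{0,\dots,m\}$ with $\Prob(K=k)\propto\binom mk p_0^kp_1^{m-k}e^{-\gamma|k-k_0|}$\;
Draw $\mathbf b\in\{0,1\}^m$ uniformly subject to $|\mathbf b|=K$, and discard $K$\;
\For{$t=1$ \KwTo $T$}{
\lIf{$s_t=M[i]$ for some $i$}{redraw $b_i\sim\text{Bernoulli}(p_1)$}
}
Return $\tilde d=(|\mathbf b|+Z-mp_0)/(\tau m)$, where $Z\sim\text{Laplace}(0,1/\gamma)$\;
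\end{algorithm}

\subsection{Privacy Analysis}

\begin{thm}\label{thm:priv}
Algorithm \ref{alg} is $\eps$-pan-private.
\end{thm}

\begin{proof}
Fix $M$, which does not depend on the stream. Let $f_0,f_1$ be the mass functions of Bernoulli$(p_0)$ and Bernoulli$(p_1)$. Their ratio takes the values $e^{\pm\eps_0}$. The initial array has mass function $\omega(\mathbf b)\prod_if_0(b_i)$, where $\omega(\mathbf b)\propto\exp(-\gamma\bigl||\mathbf b|-k_0\bigr|)$.

Let $A$ index the sampled users who have occurred by time $t$. The array at time $t$ has mass function
\[
\omega_A(\mathbf b)\prod_{i\in A}f_1(b_i)\prod_{i\notin A}f_0(b_i),
\]
where $\omega_A(\mathbf b)$ is the mean of $\omega$ when the coordinates in $A$ are redrawn independently from $f_0$. Changing one coordinate changes $\omega$, and hence $\omega_A$, by a factor of at most $e^\gamma$. Since $\omega_{A\cup\{i\}}$ is an average of $\omega_A$ over coordinate $i$, these two functions are within a factor $e^\gamma$. On adjacent streams the sets $A$ differ in at most one element, so the laws of the state are within a factor $e^{\eps_0+\gamma}$.

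Now start both executions from the same state at time $t$, and use the same coins for all users other than the one on which the streams differ. The final values of $|\mathbf b|$ differ by at most one. Hence the conditional laws of the output are within a factor $e^\gamma$. The total budget is $\eps_0+2\gamma=\eps$.
\end{proof}

\subsection{Accuracy Analysis}

\begin{thm}\label{thm:mse}
On every stream of density $d$, Algorithm \ref{alg} satisfies
\[
\sqrt{\E(\tilde d-d)^2}\ \le\
\sqrt{\frac{d(2-d)V_{\eps-2\gamma}}m+\frac{d(1-d)}m\cdot\frac{N-m}{N-1}}
\ +\ \frac6{\gamma\tau m}.
\]
\end{thm}

\begin{proof}
Let $j$ sampled users occur in the stream, and put $d_M=j/m$. Generate the initial array by ordering its positions uniformly at random and setting the first $K$ to one. Let $a(k)$ count the positions of absent users among the first $k$. The final number of ones is $a(K)+B$, where $B\sim\text{Binomial}(j,p_1)$ given $j$. Thus $\tau m(\tilde d-d)=Y_0+Y_1+Y_2+Y_3$, where
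\begin{align*}
Y_0&=\tau(j-md),& Y_1&=a(k_0)-(1-d_M)k_0,\\
Y_2&=B-jp_1,& Y_3&=a(K)-a(k_0)+(1-d_M)(k_0-mp_0)+Z.
\end{align*}
Given $M$, the variables $Y_1,Y_2$ are independent and centered, so $Y_0,Y_1,Y_2$ are orthogonal. The hypergeometric and binomial variances give
\[
\E Y_0^2=\tau^2md(1-d)\tfrac{N-m}{N-1},\quad
\E Y_1^2=\E[d_M(1-d_M)]\tfrac{k_0(m-k_0)}{m-1},\quad
\E Y_2^2=mdp_0p_1.
\]
By concavity, $\E[d_M(1-d_M)]\le d(1-d)$. Since $|k_0-mp_0|\le1$,
\[
\frac{k_0(m-k_0)}{m-1}\le\frac{k_0(m-k_0)}m+\frac12\le mp_0p_1+\frac32 .
\]
Using $p_0p_1=\tau^2V_{\eps_0}$, we obtain
\[
\E(Y_0+Y_1+Y_2)^2\le\tau^2m\Bigl[d(2-d)V_{\eps_0}+d(1-d)\tfrac{N-m}{N-1}\Bigr]+1.
\]

The integer $k_0$ is a mode of Binomial$(m,p_0)$. Each step away from $k_0$ therefore multiplies $\Prob(K=k)$ by at most $e^{-\gamma}$, and so
\begin{equation}\label{eq:K}
\Prob(|K-k_0|>1+x)\le e^{-\gamma x}\qquad(x\ge0).
\end{equation}
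As $|Y_3|\le|K-k_0|+1+|Z|$, this gives $(\E Y_3^2)^{1/2}\le2+2\sqrt2/\gamma$. The theorem follows from the triangle inequality in $L^2$ and $3+2\sqrt2/\gamma\le6/\gamma$.
\end{proof}

Take $\gamma=\min\{1,\eps/4,\eps^{1/2}m^{-1/4}\}$. If $\eps$ stays bounded and $\eps^2m\to\infty$, then $\gamma/\eps\to0$ and $\gamma\sqrt m\to\infty$. Hence, uniformly over streams,
\begin{equation}\label{eq:upper}
\E(\tilde d-d)^2\le\frac{(d(2-d)+o(1))V_\eps}m+\frac{d(1-d)}m\cdot\frac{N-m}{N-1}.
\end{equation}
The second term is the sampling error, which is also present without privacy and vanishes at $m=N$.

For the next theorem we recall the inequalities of Hoeffding and Bernstein. If $X$ is a sum of $n$ independent $\{0,1\}$ variables and $\E X=\mu$, then each of the events
\begin{equation}\label{eq:conc}
|X-\mu|>\sqrt{n\Lambda/2},\qquad |X-\mu|>\sqrt{2\mu\Lambda}+\Lambda
\end{equation}
has probability at most $2e^{-\Lambda}$. The same holds for sampling without replacement, which does not increase the moment generating function \cite[Theorem 4]{Hoe}.

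\begin{thm}\label{thm:tail}
Let $\Lambda=\log(8/\beta)$. On every stream of density $d$, with probability at least $1-\beta$,
\[
|\tilde d-d|\le\frac3\tau\sqrt{\frac{d\Lambda}m}+\frac{6\Lambda}{\gamma\tau m}.
\]
In particular, for $\eps\le1$ and $\gamma=\eps/4$, a sample of $O(\frac{d+\alpha}{\eps^2\alpha^2}\Lambda)$ users gives error at most $\alpha$, provided the universe contains that many users.
\end{thm}

\begin{proof}
Given $j$, the variable $-Y_1$ is a centered sum of $j$ draws without replacement. By \eqref{eq:K}, \eqref{eq:conc} and the Laplace tail, outside an event of probability $8e^{-\Lambda}$ we have
\[
|j-md|\le\sqrt{2md\Lambda}+\Lambda,\qquad |Y_1|,|Y_2|\le\sqrt{j\Lambda/2},\qquad |Y_3|\le2+2\Lambda/\gamma.
\]
The first bound implies $\sqrt j\le\sqrt{md}+\sqrt\Lambda$. Since $\Lambda\ge2$ and $\gamma\le1$, we get $\sum_i|Y_i|\le3\sqrt{md\Lambda}+6\Lambda/\gamma$.
\end{proof}

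\section{Optimality of the Error}\label{sec:err}

The factor $d(2-d)=d(1-d)+d$ has an explanation that applies to every algorithm. On average, a future arrival must add one to the estimated count if the user is new, and zero otherwise. The state nearly hides which case holds, so the effect of the arrival, viewed as a function of the state, has variance at least $V_\eps$. A random stream can collect this variance twice: with weight $d(1-d)$ when a user decides whether to come, and with weight $d$ when the user decides when to stop coming.

From now on we fix an $\eps$-pan-private algorithm. We clip its output to $[0,1]$, which cannot increase the error, and put $Y=N(\tilde d-d(\cS))$.

\subsection{Random Block Streams}

A \emph{round} consists of $N$ consecutive blocks of the same type. Block $u$ belongs to user $u$, and each of its slots is either filled by $u$ or blank. There are two types.
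\begin{itemize}
\item[-] A \emph{coin block} has one slot, filled with probability $q\in(0,1)$.
\item[-] A \emph{burst block} with parameters $(L,d,\eta)$, where $\eta\in(0,\frac12]$, has $L$ slots. With probability $\eta$, a uniformly random subset of them is filled. Otherwise the block is \emph{regular} and exactly its first $k$ slots are filled, where $k=0$ with probability $1-d$, and $k$ is uniform on $[L]$ with probability $d$.
\end{itemize}
A \emph{block stream} is a sequence of rounds in which all blocks are independent. The \emph{pattern} $X_u$ is the set of slots that $u$ fills. Every pattern has probability at least some $\theta>0$ that does not depend on $N$. A \emph{pinning} fixes the patterns of some users and leaves the remaining, \emph{free}, users random.

Fix a pinning and a free user $u$. A \emph{$u$-time} is a time that is not strictly inside a block of another user. The inputs of the other users before and after a $u$-time are independent. For $u$-times $t\le t'$ we use the following notation.
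\begin{itemize}
\item[-] $\mu_t^x$ is the law of $Q_t$ when $u$ is forced to fill exactly the set $x$ among its slots up to time $t$. We write $\mu_t^x(f)$ for the mean of $f$ under this law.
\item[-] $P^y_{t,t'}f$ is the mean of $f(Q_{t'})$, as a function of the state at time $t$, when $u$ is forced to fill exactly the set $y$ among its slots in $(t,t']$.
\item[-] $F_t^y$ is the mean of $N\tilde d$, as a function of the state at time $t$, when $u$ is forced to fill exactly the set $y$ among its slots after $t$.
\item[-] $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu_t^\emptyset)$, for the user and time under discussion.
\end{itemize}
Privacy, averaged over the other users, gives
\begin{equation}\label{eq:priv}
e^{-\eps}\mu_t^\emptyset\le\mu_t^x\le e^\eps\mu_t^\emptyset .
\end{equation}
The actual law of $Q_t$ is a mixture of the $\mu_t^x$, so it obeys the same bounds. The Markov property, Jensen's inequality and \eqref{eq:priv} give
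\begin{equation}\label{eq:markov}
\mu_t^x(P_{t,t'}^yf)=\mu_{t'}^{x\cup y}(f),\qquad
\|P_{t,t'}^\emptyset f\|\le\|f\|,\qquad
\|P_{t,t'}^yf\|^2\le e^\eps\|f\|^2 .
\end{equation}

\begin{defn}[Detector]
A function $f\in L^2(\mu_t^\emptyset)$ is a $\delta$-detector for $u$ at time $t$ if
$|\mu_t^x(f)-\one(x=\emptyset)|\le\delta$ for every $x$.
\end{defn}

Thus a detector is a nearly unbiased estimate of the absence of $u$. By \eqref{eq:markov}, $P^\emptyset_{t,t'}$ turns a $\delta$-detector into a $\delta$-detector at an earlier time without increasing its norm.

\subsection{Lower Bound \& Analysis}

We need three lemmas. The first is the Chapman--Robbins inequality \cite{CR} for a bounded likelihood ratio.

\begin{lemma}\label{lem:chi}
If probability measures $\mu,\nu$ satisfy $e^{-\eps}\mu\le\nu\le e^\eps\mu$, then every $f\in L^2(\mu)$ has $\mathrm{var}_\mu(f)\ge V_\eps(\nu(f)-\mu(f))^2$.
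\end{lemma}

\begin{proof}
Let $g$ be the density of $\nu$ with respect to $\mu$. Expanding $\mu((g-e^{-\eps})(e^\eps-g))\ge0$ gives $\mathrm{var}_\mu(g)\le e^\eps+e^{-\eps}-2=1/V_\eps$. Apply Cauchy--Schwarz to $\nu(f)-\mu(f)=\mathrm{cov}_\mu(f,g)$.
\end{proof}

The second lemma lets us handle biased algorithms.

\begin{lemma}\label{lem:pin}
Suppose that $|\E Y|\le\alpha N$ under every pinning of at most $\lceil\eta N\rceil$ users, and let $\delta=4\alpha/(\eta\theta)$. There is a pinning with at least $(1-\eta)N$ free users under which $F_t^y-F_t^\emptyset$ is a $\delta$-detector for every free $u$, every $u$-time $t$ and every nonempty $y$.
\end{lemma}

\begin{proof}
Start with all users free. As long as pinning one more user to some pattern lowers $\E Y$ by more than $2\alpha/\eta$, do so. This cannot happen $\lceil\eta N\rceil$ times, because $\E Y$ would fall by more than $2\alpha N$.

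When the process stops, for each free $u$ the function $x\mapsto\E[Y\mid X_u=x]-\E Y$ is at least $-2\alpha/\eta$. It has mean zero, so its absolute value is at most $2\alpha/(\eta\theta)=\delta/2$. Finally, for a set $x$ of slots up to $t$ and a nonempty set $y$ of later slots,
\[
\E[Y\mid X_u=x\cup y]-\E[Y\mid X_u=x]=\mu_t^x(F_t^y-F_t^\emptyset)-\one(x=\emptyset).\qedhere
\]
\end{proof}

Suppose now that the last round is a burst round. For a free user $u$ and $0\le k<L$, let $t(u,k)$ be the time after $k$ slots of the last block of $u$. Let $E_{u,k}$ be the event that this block is regular and its first $k$ slots are filled. Let $D_{u,k}$ be the average of $F^y_{t(u,k)}-F^\emptyset_{t(u,k)}$ over the $L-k$ nonempty runs $y$ that begin at the next slot. Under the pinning of Lemma \ref{lem:pin}, $D_{u,k}$ is a $\delta$-detector.

\begin{lemma}\label{lem:var}
Under any pinning,
\[
\E Y^2\ge\sum_{u\text{ free}}\ \sum_{k=0}^{L-1}w_k\,
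\E\Bigl[\bigl(D_{u,k}(Q_{t(u,k)})-\one(u\text{ has not occurred by }t(u,k))\bigr)^2\Bigm|E_{u,k}\Bigr],
\]
for nonnegative weights with $w_0=(1-\eta)d(1-d)$ and $\sum_{k\ge1}w_k\ge(1-\eta)d\,(1-\frac{1+\log L}L)$.
\end{lemma}

\begin{proof}
Reveal the execution in chronological order. Reveal whether a block is regular at its start, and reveal each slot before the algorithm processes it. The conditional means of $Y$ form a martingale, so $\E Y^2$ is at least the sum of the second moments of its increments.

On $E_{u,k}$, consider the increment that reveals the next slot. If the slot is blank, $u$ never occurs again. If it is filled, the remaining pattern of $u$ is uniform among the $L-k$ runs. The two conditional means of $Y$ therefore differ by the quantity that is squared in the statement. The slot is blank with probability $\pi_0=1-d$ for $k=0$, and $\pi_k=1/(L-k+1)$ for $k\ge1$. This proves the inequality with $w_k=\Prob(E_{u,k})\pi_k(1-\pi_k)$.

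For $k=0$ this is the stated weight. For $k\ge1$ we have $\Prob(E_{u,k})=(1-\eta)d(L-k+1)/L$, so $w_k=(1-\eta)\frac dL(1-\frac1{L-k+1})$. Summing over $k$ completes the proof.
\end{proof}

\begin{thm}\label{thm:local}
For every $\zeta\in(0,1)$ there are $c,C>0$ with the following property. Let $\eps>0$, $d\in[0,1]$ and $N\ge C$. For every $\eps$-pan-private algorithm, there is a stream $\cS$ of length at most $CN$ with $|d(\cS)-d|\le\zeta$ and
\[
\E(\tilde d-d(\cS))^2\ \ge\ \min\Bigl\{c,\ (1-\zeta)\frac{d(2-d)V_\eps}N-2e^{-\zeta^2N/2}\Bigr\}.
\]
\end{thm}

\begin{proof}
We may assume $d>0$. Use one coin round with $q=\eta$, followed by one burst round with parameters $(L,d,\eta)$. Take $\eta=\zeta/12$ and choose $L$ with $(1+\log L)/L\le\eta$. Then $\theta=\eta^22^{-L}$ is a lower bound on the pattern probabilities. Call a realization of the stream \emph{typical} if its density is within $\zeta$ of $d$. We may assume that the mean squared error is below $c$ on all typical realizations.

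A free user occurs with probability within $2\eta$ of $d$. Under a pinning of at most $\lceil\eta N\rceil$ users, the mean density is therefore within $3\eta+1/N\le\zeta/2$ of $d$, once $C$ is large. By \eqref{eq:conc}, the stream is atypical with probability at most $2e^{-\zeta^2N/2}$. Hence Lemma \ref{lem:pin} applies with $\alpha=\sqrt c+2e^{-\zeta^2N/2}$. For small $c$ and large $C$, it gives a pinning with $\delta\le\eta$.

Given $E_{u,k}$ and the past pattern $x$ of $u$, the state at time $t=t(u,k)$ has law $\mu_t^x$. Because of the coin round, there is a past pattern $x'$ such that exactly one of $x,x'$ is empty. The means of $D_{u,k}$ under $\mu_t^x$ and $\mu_t^{x'}$ differ by at least $1-2\delta$. By \eqref{eq:priv} and Lemma \ref{lem:chi}, its variance under $\mu_t^x$ is at least $(1-2\delta)^2V_\eps$. Lemma \ref{lem:var} now gives
\[
\E Y^2\ge(1-\eta)^3(1-2\eta)^2\,N\,d(2-d)V_\eps\ge(1-\zeta)N\,d(2-d)V_\eps .
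\]
Atypical realizations contribute at most $2e^{-\zeta^2N/2}$ to $\E Y^2/N^2$. Some typical realization therefore has the stated error.
\end{proof}

Combining this with \eqref{eq:upper} at $m=N$, we obtain, for every fixed $\eps>0$ and $d\in[0,1]$,
\[
\lim_{\zeta\to0}\ \liminf_{N\to\infty}\ \inf_{\textbf{Alg}}\ \sup_{|d(\cS)-d|\le\zeta}
N\,\E(\tilde d-d(\cS))^2=\frac{d(2-d)}{4\sinh^2(\eps/2)},
\]
where the infimum is over all $\eps$-pan-private algorithms. The same holds with $\limsup$. Algorithm \ref{alg} attains this value at all densities simultaneously.

\section{Optimality of the Memory}\label{sec:mem}

\subsection{The Optimal Number of Bits}

We first show that no other use of memory beats sampling by more than a constant factor in the worst case. The proof uses three rounds. Privacy limits what the state reveals about the first round, memory limits what it reveals about the second, and the two limits multiply. The bound on the first factor is an observation of McGregor et al.\ \cite{MMPRTV}. The reduction to testing a weak correlation is in the spirit of Hadar et al.\ \cite{HLPS}.

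\begin{thm}\label{thm:order}
There is an absolute constant $c>0$ such that the following holds for $\eps\le\frac12$ and $\alpha,\beta\le c$. Suppose that an $\eps$-pan-private algorithm uses $m$ bits and satisfies $\Prob(|\tilde d-d(\cS)|\ge\alpha)\le\beta$ on every stream in which no user occurs more than three times. Then
\[
\min\{m,N\}\ge\frac c{\eps^2\alpha^2}\log\frac1\beta .
\]
\end{thm}

\begin{proof}
Use three rounds of one-slot blocks. Encode the slots of user $u$ by signs $x_u,y_u,z_u$, with $-1$ for a blank. Under $\Prob_\lambda$, $0\le\lambda\le1$, the triples are independent, each with mass function $(1+\lambda x_uy_uz_u)/8$. A user is then absent with probability $(1-\lambda)/8$. Let $Q,Q'$ be the states after the first and second rounds, and note that the law of $(x,y,Q,Q')$ does not depend on $\lambda$. Let $\Delta$ be the Kullback--Leibler divergence of the law of $(Q,Q',z)$ under $\Prob_\lambda$ from its law under $\Prob_0$.

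\smallskip\noindent$\bullet$ \underline{Upper bound on $\Delta$.}
Let $\phi(s)=\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)}$ be the divergence of a sign with mean $s$ from a fair sign. Then $\phi(s)\ge s^2/2$, and $\phi(s)\le\frac8{15}s^2$ for $|s|\le\frac14$. Apply the chain rule to $z_1,\dots,z_N$. By convexity, conditioning also on $x_{<u},y_{<u}$ can only increase the $u$-th term, and it makes $z_{<u}$ irrelevant. Thus
\[
\Delta\le\sum_u\E\,\phi(\lambda a_u),\qquad a_u=\E[x_uy_u\mid Q,Q',x_{<u},y_{<u}].
\]
Given $Q$, the vector $x$ is independent of $(y,Q')$. Hence
\[
a_u=\E[x_u\mid Q,x_{<u}]\cdot b_u,\qquad b_u=\E[y_u\mid Q,Q',y_{<u}].
\]
By privacy and Bayes' rule, the first factor has absolute value at most $\tanh(\eps/2)\le\eps/2$. For the second factor, $\frac12\sum_u\E b_u^2\le\sum_u\E\phi(b_u)=I(y;Q'\mid Q)\le m\log2$. Therefore
\begin{equation}\label{eq:KL}
\Delta\le\tfrac2{15}\lambda^2\eps^2\min\{N,2m\}\le N\lambda^2/30 .
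\end{equation}

\smallskip\noindent$\bullet$ \underline{Lower bound on $\Delta$.}
Put $B=10^5$ and $\lambda=\max\{288\alpha,\sqrt{B/N}\}$. Comparing the blank stream with one in which every user occurs once gives $1-\beta\le e^{N/2}\beta$. For small $c$ we thus have $N\ge B$ and $\lambda\le1$.

Let $G$ be the event $1-\tilde d\le\frac18-\frac\lambda9-\alpha$. Under $\Prob_\lambda$, it occurs whenever the estimate is accurate and the fraction of absent users exceeds its mean by at most $\lambda/144$. By \eqref{eq:conc}, $\Prob_\lambda(G)\ge0.9$. Under $\Prob_0$, the Chernoff bound $\Prob(X\le\mu-s)\le e^{-s^2/(2\mu)}$ for the number of absent users gives $\Prob_0(G)\le\beta+e^{-4N\lambda^2/81}$. The output is a randomized function of $(Q',z)$, so data processing yields
\[
\Delta\ge0.9\log\frac1{\Prob_0(G)}-\log2\ge\min\Bigl\{0.9\log\frac1\beta,\ \frac{2N\lambda^2}{45}\Bigr\}-2.
\]
Since $N\lambda^2\ge B$, inequality \eqref{eq:KL} rules out the second term as the minimum. Hence $\Delta\ge0.9\log(1/\beta)-2$. For small $c$ this exceeds $B/30$, so \eqref{eq:KL} also rules out $\lambda^2=B/N$. Thus $\lambda=288\alpha$, and the first inequality of \eqref{eq:KL} proves the theorem.
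\end{proof}

Each use of privacy in this proof changes a single slot, so the bound also holds at the event level.

\subsection{The Optimal Constant}

We now show that, for small $\eps$, a bit of memory is never worth more than one sampled user. By Lemma \ref{lem:var}, it suffices to prove that the squared norms of the detectors sum to about $N^2/(\eps^2m)$ or more. We will find a round in which each user's best detector is re-randomized by that user's burst and left almost unchanged by the later blocks. Such detectors behave like martingale differences that can all be read from the memory at the end of the round. The next lemma limits how many of these fit into $m$ bits.

\begin{lemma}\label{lem:entropy}
For each $\rho\in(0,\frac12)$ there is a constant $C_\rho$ with the following property. Let $\cF_0\subseteq\dots\subseteq\cF_N$ be a filtration, let $W$ take at most $2^m$ values, and let $f_1,\dots,f_N$ be square-integrable and measurable with respect to $(\cF_0,W)$. Put
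\[
\xi_u=\E[f_u\mid\cF_u]-\E[f_u\mid\cF_{u-1}],\qquad A=\sum_u\E f_u^2 .
\]
Then there are events $G_u$ such that
\[
\sum_u\E|f_u|\one_{G_u}\le\frac{\sqrt{mA}}{(1-\rho)^2},\qquad
\sum_u\E f_u^2\one_{G_u^c}\le\rho^2A+C_\rho\sum_u\E(f_u-\xi_u)^2 .
\]
\end{lemma}

\begin{proof}
In this proof, information is measured in bits and $h$ is the binary entropy. Choose $b\in(0,\rho]$ so small that $h(b)\le\rho(1-\rho)^3\log_2(1+\rho^2)$, and put $C_\rho=1/(b\rho^2)$.

Fix $u$, drop the subscript, and condition on $\cF_{u-1}$ until the last paragraph. Then $f$ is a function of $W$, $\E\xi=0$, and $\E\xi^2\le\sigma^2:=\E f^2$. If $\sigma=0$, take $G$ empty. Otherwise let
\[
G=\bigl\{|f|\ge\rho\sigma\ \text{ and }\ \E[(f-\xi)^2\mid W]\le b\rho^2f^2\bigr\}.
\]
Outside $G$ we have $f^2\le\rho^2\sigma^2+C_\rho\E[(f-\xi)^2\mid W]$. This gives the second assertion.

Put $z=f^2/\sigma^2$. Consider a value $w$ of $W$ for which $G$ holds, and let $y=f(w)$. Given $W=w$, the event $\xi/y\ge1-\rho$ has probability at least $1-b$, by Markov's inequality. Without conditioning on $W$, its probability is at most $1/(1+(1-\rho)^2z(w))$, by Cantelli's inequality. The divergence of the law of $\xi$ given $W=w$ from the law of $\xi$ is therefore at least
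\[
(1-b)\log_2\bigl(1+(1-\rho)^2z(w)\bigr)-h(b)\ \ge\ (1-\rho)^4\log_2(1+z(w)).
\]
Here we used the concavity of the logarithm, $z(w)\ge\rho^2$, and the choice of $b$. Averaging over $w$ gives $I(W;\xi)\ge(1-\rho)^4\,\E[\one_G\log_2(1+z)]$.

The function $\psi(z)=z/\log_2(1+z)=\log 2\int_0^1(1+z)^s\,ds$ is concave, and $\E z=1$. Hence $\E\psi(z)\le\psi(1)=1$. By Cauchy--Schwarz,
\[
(\E|f|\one_G)^2\le\sigma^2\,\E[\one_G\log_2(1+z)]\ \E\psi(z)\le\frac{\sigma^2I(W;\xi)}{(1-\rho)^4}.
\]

Take square roots, average over $\cF_{u-1}$, sum over $u$, and apply Cauchy--Schwarz again. The first assertion follows, because $\xi_u$ is $\cF_u$-measurable and so
\[
\sum_uI(W;\xi_u\mid\cF_{u-1})\le\sum_u\bigl(H(W\mid\cF_{u-1})-H(W\mid\cF_u)\bigr)\le m.\qedhere
\]
\end{proof}

The second lemma supplies functions that correlate with every detector and are small in two different senses. The uniform bound will determine our constant, and the $L^2$ bound will control the remainder. The construction averages cut-and-paste differences, a device familiar from communication complexity \cite{BJKS}.

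\begin{lemma}\label{lem:test}
Let the algorithm use $m$ bits and let $\eps\le\frac1{10}$. Suppose that the block stream begins with $r\ge2$ coin rounds with $q=\frac12$, and let $t$ be the end of a later round. Under any pinning, there are functions $\ell_u$ of the state at time $t$, one for each free user, such that
\begin{itemize}
\item[(i)] $\langle f,\ell_u\rangle\ge1-4\delta$ for every $\delta$ and every $\delta$-detector $f$ for $u$ at time $t$;
\item[(ii)] $|\ell_u|\le\frac{r+1}{r-1}(e^\eps-1)$;
\item[(iii)] $\sum_u\|\ell_u\|^2\le10\eps^2m$.
\end{itemize}
\end{lemma}

\begin{proof}
Number the coin slots of $u$ by $1,\dots,r$. For $2\le i\le r$, consider the signed measure
\[
\nu_{u,i}=\mu_t^\emptyset-\mu_t^{\{i\}}-\mu_t^{[i-1]}+\mu_t^{[i]} .
\]
Let $\ell_u$ be the density of $\frac1{r-1}\sum_{i=2}^r\nu_{u,i}$ with respect to $\mu_t^\emptyset$. Part (i) follows from the definition of a detector. The sum telescopes:
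\[
\sum_{i=2}^r\nu_{u,i}=\sum_{i=1}^r(\mu_t^\emptyset-\mu_t^{\{i\}})-(\mu_t^\emptyset-\mu_t^{[r]}).
\]
Together with \eqref{eq:priv}, this proves (ii).

By convexity, it suffices to prove (iii) for the densities of the $\nu_{u,i}$ with $i$ fixed. The norm of such a density is $\sup_{\|f\|\le1}\nu_{u,i}(f)$. Since $P^\emptyset$ is a contraction, we may replace $t$ by the end of round $i$.

Let $Q,Q'$ be the states at the start and the end of round $i$ in the actual execution. Let $Z_u=1$ if $u$ fills its slot in this round, and $Z_u=-1$ otherwise. Let $g_u$ be the density of $\mu^{[i-1]}-\mu^\emptyset$, taken at the start of the round, with respect to the law of $Q$. By \eqref{eq:priv}, $|g_u|\le e^\eps(e^\eps-1)$. Across this round,
\[
\nu_{u,i}(f)=(\mu^{[i-1]}-\mu^\emptyset)\bigl(P^{\{i\}}f-P^\emptyset f\bigr)=2\,\E[g_u(Q)Z_uf(Q')].
\]
We may replace $Z_u$ here by $b_u=\E[Z_u\mid Q,Q']$. Since $\E f(Q')^2\le e^\eps\|f\|^2$, the squared norm of the density is at most $4e^{3\eps}(e^\eps-1)^2\,\E b_u^2$. Given $Q$, the signs of the free users are independent and fair, so
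\[
\sum_u\E b_u^2\le2\sum_uI(Z_u;Q'\mid Q)\le2I((Z_u)_u;Q'\mid Q)\le2m\log2 .
\]
Finally, $8\log2\cdot e^{3\eps}(e^\eps-1)^2\le10\eps^2$ for $\eps\le\frac1{10}$.
\end{proof}

\begin{thm}\label{thm:sharp}
For every $\zeta\in(0,1)$ there are $c,C>0$ with the following property. Let $\eps\le c$ and $m,N\ge1$. For every $\eps$-pan-private algorithm that uses $m$ bits, there is a stream $\cS$ of length at most $CN$ with
\[
\E(\tilde d-d(\cS))^2\ \ge\ \min\Bigl\{c,\ \frac{1-\zeta}{\eps^2m}\Bigr\}.
\]
\end{thm}

\begin{proof}
We will choose $\rho$ small, then an integer $L\ge10$ large, and then $c$ small, all in terms of $\zeta$. Put $\eta=1/L$ and $J=L^2$. The constants in $O(\cdot)$ are absolute.

The stream consists of $L$ coin rounds with $q=\frac12$, followed by $J+1$ burst rounds with parameters $(L,1,\eta)$. Let $t_0$ be the end of the coin rounds, and let $t_j$ be the end of the $j$-th burst round. We may assume that the mean squared error is below $c$ on every realization. Fix the pinning given by Lemma \ref{lem:pin} with $\alpha=\sqrt c$. Take $c$ so small that $\eps\le\eta$ and $2^J\delta\le\eta$. All sums over $u$ below run over the free users.

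\smallskip\noindent$\bullet$ \underline{The error dominates the norms of the detectors.}
For $0\le j\le J$, put $\delta_j=2^{J-j}\delta$, and let $v_{u,j}$ be the least squared norm of a $\delta_j$-detector for $u$ at time $t_j$. These detectors form a closed convex set, which is nonempty by Lemma \ref{lem:pin}, so the minimum is attained. Applying $P^\emptyset$ shows that
\begin{equation}\label{eq:mono}
\text{every $\delta_j$-detector at a $u$-time $t\ge t_j$ has squared norm at least $v_{u,j}$.}
\end{equation}
In particular, $v_{u,0}\le\dots\le v_{u,J}$. Put $\Phi=\sum_uv_{u,J}$.

For $k\ge1$, the event $E_{u,k}$ implies that $u$ has occurred. By \eqref{eq:priv} and \eqref{eq:mono}, the corresponding conditional expectation in Lemma \ref{lem:var} is at least $e^{-\eps}\|D_{u,k}\|^2\ge e^{-\eps}v_{u,J}$. Hence
\begin{equation}\label{eq:Phi}
\E Y^2\ge(1-O(\eta\log L))\,\Phi .
\end{equation}

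\smallskip\noindent$\bullet$ \underline{Choice of a round.}
By the pigeonhole principle, there is $j\in[J]$ for which the increments $\Delta_u=v_{u,j}-v_{u,j-1}$ satisfy $\sum_u\Delta_u\le\eta^2\Phi$. Put $v_u=v_{u,j}$, and let $f_u$ be a detector that attains it. We also write $f_u$ for the random variable $f_u(Q_{t_j})$ in the actual execution.

Let $\cF_0$ be the history up to $t_{j-1}$, including the seed, and let $\cF_u$ be the history through block $u$ of burst round $j$. Define $\xi_u$ as in Lemma \ref{lem:entropy}. We claim that
\begin{equation}\label{eq:stable}
\sum_u\E(f_u-\xi_u)^2=O(\eta)\,\Phi .
\end{equation}
We have $f_u-\xi_u=(f_u-\E[f_u\mid\cF_u])+\E[f_u\mid\cF_{u-1}]$, and we bound the two terms separately.

Fix $u$, let its block in this round occupy $(a,a+L]$, and put $h_k=P^\emptyset_{a+k,t_j}f_u$ for $k\in[L]$. Each $h_k$ is a $\delta_j$-detector. By \eqref{eq:markov} and \eqref{eq:mono}, $v_u-\Delta_u\le\|h_k\|^2\le v_u$.

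\smallskip\noindent$\bullet$ \underline{Later blocks hardly change $f_u$.}
User $u$ has no slots in $(a+L,t_j]$, so $\E[f_u\mid\cF_u]=h_L(Q_{a+L})$. The conditional variance of $f_u$ given $Q_{a+L}$ has mean $v_u-\|h_L\|^2\le\Delta_u$ under $\mu^\emptyset_{a+L}$. By \eqref{eq:priv},
\begin{equation}\label{eq:after}
\E\bigl(f_u-\E[f_u\mid\cF_u]\bigr)^2\le e^\eps\Delta_u .
\end{equation}

\smallskip\noindent$\bullet$ \underline{The burst of $u$ re-randomizes $f_u$.}
Let $\E'$ refer to an auxiliary execution in which $u$ is absent until time $a$ and then fills its whole block. Put $T_k=h_k(Q_{a+k})$, so that $\E'T_k^2\le e^\eps v_u$.

For $k<l$, let $g=P^y_{a+k,a+l}h_l$, where $y$ consists of all slots in $(a+k,a+l]$. Since $y$ is nonempty and $h_l$ is a detector, \eqref{eq:markov} gives $|\mu_{a+k}^x(g)|\le\delta_j$ for every $x$, including $x=\emptyset$. It also gives $\|g\|^2\le e^\eps v_u$. Therefore $h_k-\eta g$ is a $\delta_{j-1}$-detector, and \eqref{eq:mono} yields
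\[
v_u-\Delta_u\le\|h_k-\eta g\|^2\le v_u-2\eta\langle h_k,g\rangle+\eta^2e^\eps v_u .
\]
Changing the law of $Q_{a+k}$ by means of \eqref{eq:priv}, we get
\[
\E'T_kT_l=\E'[(h_kg)(Q_{a+k})]\le\langle h_k,g\rangle+(e^\eps-1)\|h_k\|\|g\|\le\frac{\Delta_u}{2\eta}+O(\eta)v_u .
\]

A regular burst has length $k$ uniform on $[L]$, and the mean of $f_u$ given $Q_a$ and this length is $\E'[T_k\mid Q_a]$. The mean of $f_u$ given $Q_a$ and a regular block is thus $\bar h(Q_a)=\E'[\frac1L\sum_kT_k\mid Q_a]$. By Jensen's inequality,
\[
\|\bar h\|^2\le\frac1{L^2}\sum_{k,l}\E'T_kT_l\le\frac{\Delta_u}{2\eta}+O(\eta)v_u .
\]
The corresponding mean $\bar h'$ for an irregular block is an average of functions $P^y_{a,t_j}f_u$, so $\|\bar h'\|^2\le e^\eps v_u$. Since $\E[f_u\mid\cF_{u-1}]=((1-\eta)\bar h+\eta\bar h')(Q_a)$, another use of \eqref{eq:priv} gives
\begin{equation}\label{eq:before}
\E\bigl(\E[f_u\mid\cF_{u-1}]\bigr)^2=O(\Delta_u/\eta+\eta v_u).
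\end{equation}
Summing \eqref{eq:after} and \eqref{eq:before} over $u$ proves \eqref{eq:stable}.

\smallskip\noindent$\bullet$ \underline{Counting bits.}
Apply Lemma \ref{lem:entropy} with $W=W_{t_j}$, setting $f_u=0$ for pinned users. Here $A\le e^\eps\Phi$. Take $\ell_u$ from Lemma \ref{lem:test} with $r=L$ and $t=t_j$. Since $\delta_j\le\eta$, part (i) and \eqref{eq:priv} give
\[
(1-\eta)(1-4\eta)N\le\sum_u\langle f_u,\ell_u\rangle\le e^\eps\sum_u\E|f_u\ell_u| .
\]
On $G_u$ we use part (ii). On its complement we use Cauchy--Schwarz, together with \eqref{eq:stable} and $\sum_u\E\ell_u^2\le10e^\eps\eps^2m$. This gives
\[
\sum_u\E|f_u\ell_u|\le\eps\sqrt{m\Phi}\ \Bigl[\frac{1+O(\eta)}{(1-\rho)^2}+O\Bigl(\sqrt{\rho^2+C_\rho\eta}\Bigr)\Bigr].
\]
Choosing $\rho$ small and then $L$ large, we obtain $\Phi\ge(1-\zeta/2)N^2/(\eps^2m)$. For large $L$, inequality \eqref{eq:Phi} then gives $\E Y^2\ge(1-\zeta)N^2/(\eps^2m)$. Some realization of the stream has at least the average error, and its length is $(L^3+2L)N$.
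\end{proof}

\begin{thm}\label{thm:final}
Let $\mathcal R(\eps,m,N)$ be the infimum, over all $\eps$-pan-private algorithms that use $m$ bits, of the worst-case mean squared error. As $\eps\to0$ and $\eps^2\min\{m,N\}\to\infty$,
\[
\mathcal R(\eps,m,N)=\frac{1+o(1)}{\eps^2\min\{m,N\}},
\]
and Algorithm \ref{alg} attains this error.
\end{thm}

\begin{proof}
For the upper bound, apply Theorem \ref{thm:priv} and \eqref{eq:upper} with a sample of $\min\{m,N\}$ users, and recall that $V_\eps=(1+o(1))\eps^{-2}$. For the lower bound, use Theorem \ref{thm:sharp} when $m\le N$, and Theorem \ref{thm:local} with $d=1$ when $m>N$. Then let $\zeta\to0$.
\end{proof}

\section{Conclusions \& Future Work}\label{sec:concl}

Balancing the initial bits multiplies the privacy noise variance of the Bernoulli estimator by $d(2-d)$. With one bit per user, the resulting estimator is asymptotically optimal at every density and every privacy budget. With fewer bits, it is optimal in the worst case: up to a constant factor for $\eps\le\frac12$, and up to a factor $1+o(1)$ as $\eps\to0$.

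Three questions remain open. We do not determine the best error at a \emph{given} density when $m\ll N$; on sparse streams it then pays to hash several users to one bit. We also do not determine the exact memory constant at a fixed $\eps$, where the sampling error is no longer negligible. Finally, our exact constants use pure user-level privacy and many repeated arrivals. They may be smaller under approximate or event-level privacy.

\begin{thebibliography}{99}
\bibitem{BCJM} V. Balcer, A. Cheu, M. Joseph and J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA 2021. arXiv:2004.09481.
\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.} 68, 2004.
\bibitem{CR} D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.} 22, 1951.
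\bibitem{DTT} C. Dickens, J. Thaler and D. Ting. Order-invariant cardinality estimators are differentially private. NeurIPS 2022. arXiv:2203.15400.
\bibitem{Dig} V. Digalakis Jr. \emph{Data Analytics with Differential Privacy}. Diploma thesis, Technical University of Crete, 2018. arXiv:2311.16104.
\bibitem{DKG} V. Digalakis Jr, G. N. Karystinos and M. N. Garofalakis. Improved pan-private stream density estimation. arXiv:2111.08784, 2021.
\bibitem{DNPRY} C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum and S. Yekhanin. Pan-private streaming algorithms. ICS 2010.
\bibitem{ELM} A. Epasto, X. Lyu and P. Manurangsi. Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209, 2026.
\bibitem{FMRT} V. Feldman, A. McMillan, G. N. Rothblum and K. Talwar. Local pan-privacy for federated analytics. arXiv:2503.11850, 2025.
\bibitem{HLPS} U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. STOC 2019.
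\bibitem{HTC} J. Hehir, D. Ting and G. Cormode. Sketch-Flip-Merge: Mergeable sketches for private distinct counting. ICML 2023. arXiv:2302.02056.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{MMPRTV} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar and S. Vadhan. The limits of two-party differential privacy. FOCS 2010.
\bibitem{MMNW} D. Mir, S. Muthukrishnan, A. Nikolov and R. N. Wright. Pan-private algorithms: When memory does not help. arXiv:1009.1544, 2010. A revised version appeared as Pan-private algorithms via statistics on sketches, PODS 2011.
\bibitem{PS} R. Pagh and N. M. Stausholm. Efficient differentially private $F_0$ linear sketching. ICDT 2021. arXiv:2001.11932.
\end{thebibliography}

\end{document}
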